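\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\S{\mathfrak{S}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cO{\mathcal{O}}
\def\a{\alpha}
\def\b{\beta}
\def\inv{\mathrm{inv}}
\def\maj{\mathrm{maj}}
\def\des{\mathrm{des}}
\def\exc{\mathrm{exc}}
\def\cyc{\mathrm{cyc}}
\def\lma{\mathrm{lma}}
\def\rma{\mathrm{rma}}
\def\lmi{\mathrm{lmi}}
\def\rmi{\mathrm{rmi}}
\def\ai{\mathrm{ai}}
\def\M{\mathrm{M}}
\def\ct{\mathrm{ct}}

\begin{document}

\title[Cycles and inversions]{The joint distribution of cycles and inversions is hypertranscendental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dong, Lin and Pan found an infinite product that counts permutations by inversions, records and four descent statistics, and they asked for the generating functions of the other Stirling--Euler--Mahonian distributions. Three distributions on their list refine the joint distribution of cycles and inversions, for which no formula is known. In this paper, we prove that no formula of the usual kinds exists. The ordinary generating function of the polynomials $\sum_{\sigma\in\S_n}\a^{\cyc(\sigma)}q^{\inv(\sigma)}$, its partial derivatives and all their $q$-shifts are algebraically independent. Moreover, for almost all $\a$ and $q$ with $|q|<1$, the ordinary and the $q$-exponential generating functions are meromorphic of infinite order. Both results come from a family of poles indexed by standard Young tableaux. We also solve another case of the problem positively, by extending the Shareshian--Wachs formula to count right-to-left minima.
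\end{abstract}

\maketitle

\section{Introduction}

Dong, Lin and Pan~\cite{DLP} added the inversion number to the Stirling--Eulerian formulas of Carlitz and Scoville~\cite{CS} and Ji~\cite{Ji}, and proposed to treat the other classical statistics in the same way. The purpose of this paper is to prove that this cannot be done for cycles and inversions. We first fix notation and recall what is known.

Let $\S_n$ be the group of permutations $\sigma=\sigma_1\cdots\sigma_n$ of $[n]:=\{1,\ldots,n\}$. Write $\cyc(\sigma)$ for the number of cycles of $\sigma$ and $\inv(\sigma)$ for the number of pairs $i<j$ with $\sigma_i>\sigma_j$. Write $\des(\sigma)$ and $\maj(\sigma)$ for the number and the sum of the indices $i$ with $\sigma_i>\sigma_{i+1}$, and $\exc(\sigma)$ for the number of indices $i$ with $\sigma_i>i$. The statistics $\lma$, $\lmi$, $\rma$ and $\rmi$ count left-to-right maxima, left-to-right minima, right-to-left maxima and right-to-left minima. Set
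$$
[n]_q:=\frac{1-q^n}{1-q},\qquad [n]_q!:=[1]_q\cdots[n]_q,\qquad \exp_q(t):=\sum_{n\geq0}\frac{t^n}{[n]_q!}.
$$

Records and inversions are easy to count together:
$$
\sum_{\sigma\in\S_n}\a^{\lma(\sigma)}q^{\inv(\sigma)}=\prod_{i=0}^{n-1}(\a+q[i]_q).
$$
Gessel's $q$-exponential formula brings in descents. We quote a simple case of the products obtained in~\cite{DLP}.

\begin{thm}[Gessel~\cite{Ge}; Dong, Lin and Pan~\cite{DLP}]
We have
\begin{equation}\label{eq:DLP}
\sum_{n\geq0}\sum_{\sigma\in\S_n}\a^{\lma(\sigma)}x^{\des(\sigma)}q^{\inv(\sigma)}\frac{t^n}{[n]_q!}
=\prod_{k\geq0}\biggl(1-\frac{\a(1-q)(1-x)q^kt}{1-x\exp_q((1-x)q^{k+1}t)}\biggr)^{-1}.
\end{equation}
\end{thm}

The problem posed in~\cite[Sec.~5]{DLP} is to find the generating functions of the triples in
\begin{equation}\label{eq:list}
\{\lmi,\rmi,\lma,\rma,\cyc\}\times\{\des,\exc,\M\}\times\{\inv,\maj,\ai\},
\end{equation}
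where $\M$ counts peaks and $\ai$ counts admissible inversions. The three triples containing both $\cyc$ and $\inv$ refine the polynomials
$$
C_n(\a,q):=\sum_{\sigma\in\S_n}\a^{\cyc(\sigma)}q^{\inv(\sigma)}.
$$
For example,
$$
C_4(\a,q)=\a^4+(3q+2q^3+q^5)\a^3+(5q^2+5q^4+q^6)\a^2+(4q^3+2q^5)\a.
$$

These polynomials record the two standard length functions on $\S_n$, namely the Coxeter length $\inv$ and the reflection length $n-\cyc$. They also give the law of the number of cycles of a Mallows random permutation. Edelman~\cite{Ed} studied the extreme values of $\inv$ for a given number of cycles in 1987. Asymptotic results on the cycles of Mallows permutations were proved by Gladkich and Peled~\cite{GP} and by He, M\"uller and Verstraaten~\cite{HMV}. The continued fractions of Sokal and Zeng~\cite{SZ} accommodate $\inv$ or $\cyc$, but not both. We know of no closed formula for $C_n(\a,q)$ and of no earlier theorem that excludes one.

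Introduce the two generating functions
$$
\cC(t,\a,q):=\sum_{n\geq0}C_n(\a,q)t^n\quad\text{and}\quad\cE(t,\a,q):=\sum_{n\geq0}C_n(\a,q)\frac{t^n}{[n]_q!}.
$$
Our first main result says that $\cC$ satisfies no algebraic equation involving derivatives and shifts.

\begin{thm}\label{main}
The series
$$
\bigl(\partial_t^{\nu_1}\partial_\a^{\nu_2}\partial_q^{\nu_3}\cC\bigr)(q^jt,\,q^m\a+a,\,q),
$$
where $\nu\in\N^3$, $j,m\in\Z$ and $a\in\C(q)$, are algebraically independent over $\C(t,\a,q)$.
\end{thm}

In particular, $C_n(\a,q)$ satisfies no nontrivial linear recurrence with coefficients polynomial in $n$, $q^n$, $\a$ and $q$. So it is not $q$-holonomic, and it is not a $q$-hypergeometric multiple sum of the kind treated in~\cite{WZ}.

Theorem~\ref{main} does not by itself exclude a product like~\eqref{eq:DLP}, or a continued fraction like those for $(\lma,\rmi,\exc,\inv)$ in~\cite{SZ,XZ}. For $|q|<1$, these define meromorphic functions of $t$ of \emph{finite order}: their Nevanlinna characteristic grows at most polynomially (see Section~\ref{Sec:4}). Our second main result excludes every such expression.

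\begin{thm}\label{main2}
Let $q$ be a transcendental number with $0<|q|<1$. For each $\a\in\C$, the series $\cC$ and $\cE$ extend to meromorphic functions of $t\in\C$. For all $\a$ outside a set of logarithmic capacity zero, both functions have infinite order, and neither satisfies an equation
$$
\Phi\bigl(f(t),f(qt),\ldots,f(q^st)\bigr)=0
$$
in which $\Phi$ is a nonzero polynomial whose coefficients are meromorphic functions of finite order.
\end{thm}

Setting the Eulerian variable equal to $1$, we see that none of $(\cyc,\des,\inv)$, $(\cyc,\exc,\inv)$ and $(\cyc,\M,\inv)$ has a formula of the type~\eqref{eq:DLP}.

The encoding behind these theorems also gives a positive answer for another triple in~\eqref{eq:list}. Shareshian and Wachs~\cite{SW} proved that
\begin{equation}\label{eq:SW}
\sum_{n\geq0}\sum_{\sigma\in\S_n}x^{\exc(\sigma)}q^{\maj(\sigma)}\frac{t^n}{[n]_q!}=\frac{(1-xq)\exp_q(t)}{\exp_q(xqt)-xq\exp_q(t)}.
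\end{equation}
Refinements by fixed points, descents and cycle type appear in~\cite{FH,SW}; see~\cite{LZ} for a recent refinement of another kind. We refine~\eqref{eq:SW} by records.

\begin{thm}\label{main3}
We have
$$
\sum_{n\geq0}\sum_{\sigma\in\S_n}\b^{\rmi(\sigma)}x^{\exc(\sigma)}q^{\maj(\sigma)}\frac{t^n}{[n]_q!}=\prod_{k\geq0}\bigl(1-\b(1-q)q^kt\,B(q^kt)\bigr)^{-1},
$$
where
$$
B(t):=\frac{(1-xq)\exp_q(xqt)}{\exp_q(xq^2t)-xq\exp_q(qt)}.
$$
\end{thm}

For $\b=1$ the product telescopes to~\eqref{eq:SW}.

Unlike hypertranscendence theorems such as those of~\cite{ADH}, our proofs have no functional equation to start from. We expand $\cC$ by reflection length and examine the poles of the rational coefficients. The idea of detecting unsolvability from such poles is due to Guttmann and Enting~\cite{GE}, and Rechnitzer~\cite{Re} used it to prove that a series is not D-finite. Here the poles form a geometric progression, which is no obstacle to a $q$-difference equation. The obstacle appears when the most singular terms at the $h$-th pole are summed: that pole splits into at least as many poles as there are standard Young tableaux with $h$ cells.

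The paper is arranged as follows. Section~\ref{Sec:2} establishes this splitting. Theorems~\ref{main} and~\ref{main2} are deduced from it in Sections~\ref{Sec:3} and~\ref{Sec:4}. Theorem~\ref{main3} is proved in Section~\ref{Sec:5}.

\section{A transfer operator and poles indexed by tableaux}\label{Sec:2}

Throughout, $p:=1/q$ and $K:=\C(q)$. We regard $K$ as a subfield of $\C((p))$. It is convenient to work with
$$
G(u,t,q):=\sum_{n\geq0}\sum_{\sigma\in\S_n}u^{\cyc(\sigma)}t^{n-\cyc(\sigma)}q^{\inv(\sigma)},
$$
so that $\cC(t,\a,q)=G(\a t,t,q)$.

\subsection{Permutations as walks}\label{Sec:2.1}

We use a variant of the encodings of Foata and Zeilberger~\cite{FZ} and Biane~\cite{Bi} that remembers how the open arcs are connected. Open arcs are also followed in~\cite{GP}.

Fix $\sigma\in\S_n$ and $0\leq j\leq n$. A value is \emph{reserved} at time $j$ if it exceeds $j$ and occurs among $\sigma_1,\ldots,\sigma_j$. It is \emph{vacant} if it is at most $j$ and does not occur among them. The two kinds of values are equally numerous, and their number $h$ is the \emph{height} at time $j$. List the reserved values as $r_1<\cdots<r_h$ and the vacant values as $v_1>\cdots>v_h$. The iterates of $v_i$ under $\sigma$ first leave $[j]$ at a reserved value $r_{\pi(i)}$. This defines the \emph{state} $\pi\in\S_h$. At times $0$ and $n$ the state is the empty permutation $\varnothing$.

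Let $s_i$ be the transposition $(i,i+1)$ and put $\gamma_k:=s_{k-1}\cdots s_1$. Thus $\gamma_k(1)=k$ and $\gamma_k(i)=i-1$ for $2\leq i\leq k$. For $\pi\in\S_h$ and $k\in[h+1]$, let $k*\pi\in\S_{h+1}$ be the permutation that begins with $k$ and whose other letters are in the same relative order as those of $\pi$.

Suppose that the state at time $j-1$ is $\pi\in\S_h$. Then step $j$ is of one of five types. The index $k$ ranges over $[h+1]$ in type (4) and over $[h]$ otherwise.
\begin{enumerate}
\item $\sigma_j=j$. A cycle is closed and the state is unchanged.
\item $j=r_1$, and $\sigma_j>j$ becomes the $k$-th reserved value. The new state is $\gamma_k\pi$.
\item $j$ is not reserved and $\sigma_j=v_k$. The new state is $\pi\gamma_k$.
\item $j$ is not reserved, and $\sigma_j>j$ becomes the $k$-th reserved value. The new state is $k*\pi$. This is an \emph{up step}.
\item $j=r_1$ and $\sigma_j=v_k$. This is a \emph{down step}. If $\pi(k)=1$, then a cycle is closed, and the new state $\pi^-$ is obtained by deleting the letter $1$ from $\pi$ and lowering the other letters by one. Otherwise two paths are joined, and the new state is an element $\pi^{(k)}$ of $\S_{h-1}$ determined by $\pi$ and $k$.
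\end{enumerate}

Every walk of $n$ such steps from $\varnothing$ to $\varnothing$ comes from exactly one permutation. To recover it, keep a list of the positions whose values are reserved, ordered by these still unknown values. A step of type (2) or (5) gives the value $j$ to the first position on the list and removes that position. A step of type (2) or (4) then inserts $j$ in the $k$-th place.

In the group algebra of $\S_h$ put
$$
X_h:=\sum_{k=1}^hp^k\gamma_k\quad\text{and}\quad P_h:=\sum_{\pi\in\S_h}p^{\inv(\pi)}\pi.
$$
Define linear operators on $\bigoplus_hK[\S_h]$ by setting, for $\pi\in\S_h$,
$$
H\pi:=X_h\pi+\pi X_h,\qquad U\pi:=\sum_{k=1}^{h+1}p^k\,(k*\pi),
$$
$$
D\pi:=p^{\pi^{-1}(1)}\pi^-,\qquad D'\pi:=\sum_{k:\,\pi(k)\neq1}p^k\pi^{(k)},
$$
with $H\varnothing=D\varnothing=D'\varnothing=0$.

\begin{lem}\label{lem:transfer}
The series $G$ is the coefficient of $\varnothing$ in $\sum_{n\geq0}J^n\varnothing$, where
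\begin{equation}\label{eq:J}
J\pi:=q^{2h}\bigl(u+tH+tq^2U+uq^{-1}D+tq^{-1}D'\bigr)\pi\qquad(\pi\in\S_h).
\end{equation}
\end{lem}

\begin{proof}
A step has weight $u$ if it closes a cycle and $t$ otherwise. The number of letters to the left of $\sigma_j$ that exceed $\sigma_j$ is $h$ in type (1), $h-k$ in type (2) and $h+1-k$ in type (4). In types (3) and (5), exactly $h-k$ smaller letters lie to the right of $\sigma_j$, so this number is $(j-\sigma_j)+h-k$.

The sum of $j-\sigma_j$ over all $j$ with $\sigma_j<j$ counts each value once for every time at which it is vacant. It therefore equals the sum of all heights. So we may drop the terms $j-\sigma_j$ and charge each step with the height that it reaches. The exponents of $q$ in the five types become $2h$, $2h-k$, $2h-k$, $2h+2-k$ and $2h-1-k$, as in~\eqref{eq:J}.
\end{proof}

Let $\tau$ denote the coefficient of the identity in an element of a group algebra. For $\pi\in\S_h$, the definitions give
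\begin{equation}\label{eq:UD}
U^h\varnothing=p^hP_h,\qquad D^h\pi=p^{h+\inv(\pi)}\varnothing=p^h\tau(P_h\pi)\varnothing.
\end{equation}
We also have
\begin{equation}\label{eq:osc}
DU=p^2(1+UD).
\end{equation}
Indeed, the term $k=1$ of $U\pi$ contributes $p^2\pi$ to $DU\pi$. For $k\geq2$, the letter $1$ stands one place further right in $k*\pi$ than in $\pi$, and $(k*\pi)^-=(k-1)*\pi^-$.

\subsection{Local expansions}

Deleting the steps of type (1) from a walk leaves its \emph{skeleton}. The total weight of the walks with a given skeleton is the weight of the skeleton times one factor $(1-q^{2i}u)^{-1}$ for each of its vertices at height $i$, endpoints included. Call a step \emph{costly} if its weight contains $t$. All steps of a skeleton are costly except the down steps that close a cycle. Since there are as many down steps as up steps, only finitely many skeletons have a given number of costly steps. Hence $G\in\Q(q,u)[[t]]$, and as functions of $u$ its coefficients have poles only at the points $q^{-2i}$ with $i\geq0$.

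Fix $N\in\Z$. Consider the ring of formal sums $\sum c_{kl}\,t^k(u-q^{-N})^l$ over $K$ in which $k\geq0$ and $k+l$ is bounded below. The substitution
$$
u=q^{-N}+tw
$$
defines a homomorphism $\iota_N$ from this ring to $K((w^{-1}))((t))$; it groups the terms by their total degree $k+l$. We apply $\iota_N$ to series in $K(u)[[t]]$ by first expanding each coefficient at $u=q^{-N}$. Call such a series \emph{regular at $q^{-N}$} if none of its coefficients has a pole there. In that case its image lies in $K[w][[t]]$.

Put $\theta:=q/(1-q^2)$ and define the rational function
\begin{equation}\label{eq:rho}
\rho_h(w):=\tau\bigl(P_h\cdot(w+\theta+H)^{-1}P_h\bigr)\in\Q(q,w).
\end{equation}
We identify it with its expansion in powers of $w^{-1}$.

\begin{lem}\label{lem:local}
Let $h\geq1$. Write $G=G'+G''$, where $G'$ counts the walks that stay below height $h$. Then $G'$ is regular at $q^{-2h}$ and $G''$ is divisible by $t^h$. Moreover, $\iota_{2h}(G'')$ is defined, and
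$$
\iota_{2h}(G'')=\kappa_h\,t^{h-1}\rho_h(w)+O(t^h)
$$
for some nonzero $\kappa_h\in\Q(q)$.
\end{lem}

\begin{proof}
The first two claims are clear. Consider a skeleton with $k$ costly steps and $l\geq1$ vertices at height $h$. Each of these vertices contributes $(1-q^{2h}u)^{-1}=-(q^{2h}tw)^{-1}$, and the other vertex factors are regular at $q^{-2h}$. So the skeleton contributes $O(t^{k-l})$.

There are at least $h$ up steps before the first visit to height $h$, and at least one costly step between consecutive visits. Hence $k-l\geq h-1$. Equality holds exactly when the skeleton begins with $h$ up steps, ends with $h$ closing down steps, and joins consecutive visits to height $h$ in one of three ways:
\begin{itemize}
\item by a single step of type (2) or (3);
\item by an up step followed by a closing down step;
\item by a closing down step followed by an up step.
\end{itemize}
At $u=q^{-2h}$, the total weight of these three connections, including the factor of the middle vertex, is
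$$
tq^{2h}\Bigl(H+\frac{q^3}{1-q^2}\,DU+\frac{q^{-1}}{1-q^{-2}}\,UD\Bigr)=tq^{2h}(H+\theta)
$$
by~\eqref{eq:osc}. Summing over $l$, the part of the skeleton from the first visit to the last contributes
$$
\sum_{l\geq1}\frac{\bigl(tq^{2h}(H+\theta)\bigr)^{l-1}}{(-q^{2h}tw)^{l}}=-\frac{(w+\theta+H)^{-1}}{q^{2h}t}.
$$
By~\eqref{eq:UD}, the initial up steps contribute $t^hP_h$ and the final down steps contribute the linear form $\pi\mapsto\tau(P_h\pi)$, each up to a nonzero factor in $\Q(q)$. The lemma follows.
\end{proof}

\subsection{The poles of $\rho_h$}

Elements of the form $X_h$ occur in Zagier's factorization of $P_h$~\cite{Za}. At $p=1$, $X_h$ is the top-to-random shuffle operator, whose eigenvalues are integers between $0$ and $h$~\cite{DFP}. We show that for generic $p$ it has many more eigenvalues.

We need Young's seminormal form (see~\cite{OV}). The irreducible $\Q[\S_h]$-module of shape $\lambda$ has a basis $(v_T)$ indexed by the $f^\lambda$ standard tableaux $T$ of that shape. Let $\ct_T(i)$ be the column index minus the row index of the cell containing $i$. Then
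$$
s_iv_T=\frac{v_T}{\ct_T(i+1)-\ct_T(i)}+(\text{a multiple of }v_{s_iT}),
$$
where the last term is absent if $s_iT$ is not standard. Let $e_T\in\Q[\S_h]$ be the diagonal matrix unit of $v_T$. The $e_T$ are orthogonal idempotents with sum $1$, and $\tau(e_T)=f^\lambda/h!$.

Let $\bar T$ be $T$ with the entry $h$ removed. For a standard tableau $V$ with $h-1$ cells we have $e_V=\sum_{\bar T=V}e_T$. The tableaux in this sum have distinct shapes, so
\begin{equation}\label{eq:branch}
e_V\,\Q[\S_h]\,e_V=\bigoplus_{\bar T=V}\Q\,e_T.
\end{equation}
No nonempty product of distinct $s_i$ fixes a tableau. Hence the diagonal entry of $\gamma_h$ at $v_T$ is
$$
d_T:=\prod_{i=1}^{h-1}\frac1{\ct_T(i+1)-\ct_T(i)}.
$$

\begin{lem}\label{lem:spec}
Let $\cO:=\Q[[p]]$ and $h\geq1$. There are $g\in\cO[\S_h]$ with $g\equiv1\pmod p$ and elements $\xi_T\in\cO$ such that
$$
gX_hg^{-1}=\sum_T\xi_Te_T,
$$
the sum being over the standard tableaux with $h$ cells. The $\xi_T$ are pairwise incongruent modulo $p^{h+1}$, and for $h\geq2$,
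\begin{equation}\label{eq:xi}
\xi_T\equiv\xi_{\bar T}+d_T\,p^h\pmod{p^{h+1}}.
\end{equation}
\end{lem}

\begin{proof}
For $h=1$ we have $X_1=p$. Let $h\geq2$, and let $V,W$ range over the standard tableaux with $h-1$ cells. Since $X_h=X_{h-1}+p^h\gamma_h$, induction shows that $X_h$ is conjugate, by an element congruent to $1$ modulo $p$, to
$$
\Lambda+p^hY,\qquad\text{where }\Lambda=\sum_V\xi_Ve_V\text{ and }Y\equiv\gamma_h\pmod p.
$$
Put $Y^\circ:=\sum_{V\neq W}e_VYe_W$, and suppose that $Y^\circ\equiv0\pmod{p^m}$ for some $m\geq0$. For $V\neq W$, the difference $\xi_V-\xi_W$ is not divisible by $p^h$. Therefore
$$
Z:=\sum_{V\neq W}\frac{p^h}{\xi_V-\xi_W}\,e_VYe_W\equiv0\pmod{p^{m+1}}.
$$
As $Z\Lambda-\Lambda Z=-p^hY^\circ$, we get $(1+Z)(\Lambda+p^hY)(1+Z)^{-1}=\Lambda+p^h\tilde Y$ with
$$
\tilde Y=\bigl((1+Z)Y-Y^\circ\bigr)(1+Z)^{-1}\equiv Y-Y^\circ\pmod{p^{m+1}}.
$$
Repeat this for $m=0,1,2,\ldots$. The product of the conjugating elements converges $p$-adically. In the limit $Y^\circ=0$ and $Y\equiv\sum_Ve_V\gamma_he_V\pmod p$. By~\eqref{eq:branch}, $Y=\sum_Ty_Te_T$ with $y_T\in\cO$ and $y_T\equiv d_T\pmod p$. This gives the diagonal form and~\eqref{eq:xi}.

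Finally, let $S\neq T$. If $\bar S\neq\bar T$, then $\xi_S\not\equiv\xi_T\pmod{p^h}$ by induction. If $\bar S=\bar T$, then $\ct_S(h)\neq\ct_T(h)$. So $d_S\neq d_T$, and $\xi_S\not\equiv\xi_T\pmod{p^{h+1}}$.
\end{proof}

Put
$$
\eta_T:=\frac p{1-p}-\xi_T\quad\text{and}\quad\omega:=-\theta-\frac{2p}{1-p}\in K.
$$
The \emph{leading term} of a nonzero element of $\C((p))$ is its term of lowest degree. For $\ell\geq2$, say that $\omega+\eta$ has \emph{type $\ell$} if $\eta$ has leading term $\frac{2\ell}{\ell-1}p^\ell$.

\begin{lem}\label{lem:poles}
Let $h\geq1$.
\begin{enumerate}
\item[(a)] The function $\rho_h$ has at least $\sqrt{h!}$ distinct poles.
\item[(b)] Every pole of $\rho_h$ has the form $\omega+\eta$, where $\eta\in\cO$ has a positive leading coefficient. If this coefficient is $\frac{2\ell}{\ell-1}$ for an integer $\ell\geq2$, then the pole has type $\ell$.
\item[(c)] For $2\leq\ell\leq h$, the function $\rho_h$ has at least $2^{h-\ell}$ poles of type $\ell$.
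\end{enumerate}
\end{lem}

\begin{proof}
Let $\hat e_T:=g^{-1}e_Tg$, so that $X_h=\sum_T\xi_T\hat e_T$. The operator $H$ multiplies $\hat e_SP_h\hat e_T$ by $\xi_S+\xi_T$. Hence
$$
\rho_h(w)=\sum_{S,T}\frac{\tau(P_h\hat e_SP_h\hat e_T)}{w-(\omega+\eta_S+\eta_T)}.
$$
Modulo $p$ we have $P_h\equiv1$ and $\hat e_T\equiv e_T$. So the numerator is divisible by $p$ if $S\neq T$, and is a unit of $\cO$ if $S=T$. The $\eta_T$ are distinct, so exactly one diagonal term contributes to the residue at $\omega+2\eta_T$. This residue is therefore a unit, and \emph{$\omega+2\eta_T$ is a pole for every $T$}. Part (a) follows, because $\sum_\lambda f^\lambda\geq(\sum_\lambda(f^\lambda)^2)^{1/2}=\sqrt{h!}$.

If $T$ has one row, it indexes the trivial representation. Then $\xi_T=p+\cdots+p^h$, and $\eta_T$ has leading term $p^{h+1}$. Otherwise let $\ell$ be the least entry of $T$ outside the first row. By~\eqref{eq:xi},
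$$
\xi_T\equiv p+\cdots+p^{\ell-1}-\frac{p^\ell}{\ell-1}\pmod{p^{\ell+1}},
$$
so $\eta_T$ has leading term $\frac{\ell}{\ell-1}p^\ell$. All these leading coefficients lie in $[1,2]$. Thus $\eta_S+\eta_T$ has a positive leading coefficient, which exceeds $2$ only if $S$ and $T$ have the same $\ell$. This proves (b).

Every nonempty shape has at least two addable cells. So at least $2^{h-\ell}$ tableaux have $\ell$ as their least entry outside the first row, which proves (c).
\end{proof}

\section{Linearization and proof of Theorem~\ref{main}}\label{Sec:3}

By Lemma~\ref{lem:local}, the singular part of $G$ at $q^{-2h}$ is very small when $h$ is large. An algebraic equation for $G$ therefore forces a linear relation among the functions $\rho_h$. We will see that they have too many poles for such a relation to hold.

For $\nu\in\N^3$ put $|\nu|:=\nu_1+\nu_2+\nu_3$ and $G_\nu:=t^{|\nu|}\partial_u^{\nu_1}\partial_t^{\nu_2}\partial_q^{\nu_3}G$. For each $d$, the chain rule expresses the derivatives of $\cC$ of order at most $d$ in terms of the $G_\nu$ with $|\nu|\leq d$, through an invertible matrix over $K(u,t)$. The substitution $(t,\a)\mapsto(q^jt,q^m\a+a)$ sends $u=\a t$ to $q^{j+m}u+aq^jt$. So it suffices to prove that the series
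\begin{equation}\label{eq:y}
y=G_\nu(q^{j+m}u+aq^jt,\,q^jt,\,q)\in K(u)[[t]],
\end{equation}
indexed by the quadruples $(\nu,j,m,a)$, are algebraically independent over $K(u,t)$.

\begin{lem}\label{lem:shift}
Let $y$ be as in~\eqref{eq:y}. If $N-j-m$ is odd, then $y$ is regular at $q^{-N}$. If $N-j-m=2h\geq2$, then $y=y'+y''$, where $y'$ is regular at $q^{-N}$, $y''$ is divisible by $t^h$, and
$$
\iota_N(y'')=t^{h-1}q^{j(h-1)}\kappa_h\,(L_{\nu,h}\rho_h)(q^mw+a)+O(t^h).
$$
Here $L_{\nu,h}$ is a linear differential operator in $w$ of order $|\nu|$ over $K[w]$, in which the coefficient of $\partial_w^{|\nu|}$ is $(-w)^{\nu_2}(2hq^{-2h-1})^{\nu_3}$.
\end{lem}

\begin{proof}
The coefficients of $y$ have poles only at the points $u=q^{-2i-j-m}$, which gives the first claim. For the second, let $y'$ and $y''$ come from $G'$ and $G''$ of Lemma~\ref{lem:local}. In the coordinates $(w,t,q)$ with $u=q^{-2h}+tw$, the derivations $\partial_u$, $\partial_t$ and $\partial_q$ become
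$$
t^{-1}\partial_w,\qquad\partial_t-t^{-1}w\partial_w,\qquad\partial_q+2hq^{-2h-1}t^{-1}\partial_w.
$$
They send $t^e\phi(w)+O(t^{e+1})$ to $t^{e-1}L\phi+O(t^e)$, where $L$ is $\partial_w$, $e-w\partial_w$ and $2hq^{-2h-1}\partial_w$, respectively. This proves the case $j=m=a=0$. The general case follows from
$$
q^{j+m}(q^{-N}+tw)+aq^jt=q^{-2h}+q^jt\,(q^mw+a).\qedhere
$$
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{main}}]
Suppose that $\Phi(y_1,\ldots,y_r)=0$, where the $y_s$ are the series~\eqref{eq:y} for distinct quadruples $(\nu^s,j_s,m_s,a_s)$ and $0\neq\Phi\in K[u,t][Y_1,\ldots,Y_r]$. Take $\Phi$ of least total degree in the $Y_s$, and discard the variables that do not occur in it. By minimality, no partial derivative $\Phi_s:=\partial\Phi/\partial Y_s$ vanishes at $(y_1,\ldots,y_r)$. Write
$$
\Phi_s(y_1,\ldots,y_r)=c_s(u)t^{k_s}+O(t^{k_s+1}),\qquad0\neq c_s\in K(u).
$$

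\emph{Step 1: a linear relation.}
Let $N$ range over the large integers congruent to $j_1+m_1$ modulo $2$. Call $s$ \emph{active} if $h_s:=(N-j_s-m_s)/2$ is an integer. For active $s$, split $y_s=y_s'+y_s''$ as in Lemma~\ref{lem:shift}. For the other $s$, put $y_s'=y_s$.

For large $N$ we have $h_s>\max_ik_i$ for all $s$. So $\Phi_s(y_1',\ldots,y_r')$ also begins with $c_s(u)t^{k_s}$. This series is regular at $q^{-N}$, and its image under $\iota_N$ is $c_s(q^{-N})t^{k_s}+O(t^{k_s+1})$.

Now expand $\Phi(y_1,\ldots,y_r)=0$ by Taylor's formula around $(y_1',\ldots,y_r')$ and apply $\iota_N$. The constant term lies in $K[w][[t]]$. The linear term of an active $s$ is $O(t^{k_s+h_s-1})$, and this exponent is $N/2+O(1)$. The terms of degree at least two are $O(t^{N-O(1)})$.

Let $\Sigma$ be the set of active $s$ that minimize $k_s+h_s$. It is nonempty and does not depend on $N$. Extracting the coefficient of $t^{k_s+h_s-1}$ for $s\in\Sigma$, we obtain for all large $N$
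\begin{equation}\label{eq:lin}
\sum_{s\in\Sigma}c_s(q^{-N})\,q^{j_s(h_s-1)}\kappa_{h_s}\,(L_{\nu^s,h_s}\rho_{h_s})(q^{m_s}w+a_s)\in K[w].
\end{equation}

\emph{Step 2: separating the shifts of $\a$.}
Put $b_s:=p^{m_s}(\omega-a_s)$. By Lemma~\ref{lem:poles}(b), every pole of the $s$-th summand of~\eqref{eq:lin} has the form $b_s+p^{m_s}\eta'$, where $\omega+\eta'$ is a pole of $\rho_{h_s}$. Partially order $\C((p))$ by declaring $b'\prec b$ when $b-b'$ has a positive real leading coefficient. Choose an index in $\Sigma$ for which $b_s$ is minimal, and write $(m,a,b)$ for its triple $(m_s,a_s,b_s)$. Fix $\ell\geq2$ so large that $m+\ell$ exceeds the $p$-adic valuation of every nonzero difference $b-b_s$.

Let $\omega+\eta$ have type $\ell$. We claim that $b+p^m\eta$ can be a pole of the $s$-th summand only if $(m_s,a_s)=(m,a)$. Suppose that $b+p^m\eta=b_s+p^{m_s}\eta'$. If $b\neq b_s$, then by the choice of $\ell$ the leading term of $b-b_s$ is that of $p^{m_s}\eta'$. So $b_s\prec b$, contrary to minimality. Thus $b=b_s$, and $\eta'$ has leading coefficient $\frac{2\ell}{\ell-1}$. By Lemma~\ref{lem:poles}(b), $\omega+\eta'$ has type $\ell$. Hence $m_s=m$, and then $a_s=a$.

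\emph{Step 3: counting poles.}
Let $j$ be the least $j_s$ among the $s\in\Sigma$ with $(m_s,a_s)=(m,a)$, and put $h:=(N-j-m)/2$. Then $h$ ranges over all large integers. Let $\Sigma_0$ consist of the $s\in\Sigma$ with $(j_s,m_s,a_s)=(j,m,a)$. The summands of~\eqref{eq:lin} indexed by $\Sigma_0$ add up to a nonzero constant times $(L\rho_h)(q^mw+a)$, where
$$
L:=\sum_{s\in\Sigma_0}c_s(q^{-N})L_{\nu^s,h}.
$$
Let $d$ be the largest $|\nu^s|$ with $s\in\Sigma_0$. The coefficient of $\partial_w^d$ in $L$ is
\begin{equation}\label{eq:symbol}
\sum_{s\in\Sigma_0,\ |\nu^s|=d}c_s(q^{-2h-j-m})\,(-w)^{\nu^s_2}\,(2hq^{-2h-1})^{\nu^s_3}.
\end{equation}
The pairs $(\nu_2^s,\nu_3^s)$ in this sum are distinct. After clearing denominators, it is therefore a fixed nonzero polynomial over $\C$ evaluated at $(w,h,q,q^{-2h})$. For large $h$, its distinct monomials in the last two arguments give distinct powers of $q$, and their coefficients remain nonzero. So~\eqref{eq:symbol} is a nonzero polynomial in $w$ of degree at most $d$.

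A pole of $\rho_h$ at which~\eqref{eq:symbol} does not vanish is also a pole of $L\rho_h$. It must then be cancelled in~\eqref{eq:lin} by a summand with $s\notin\Sigma_0$. If the pole has type $\ell$, Step~2 gives $(m_s,a_s)=(m,a)$, so it is a pole of $\rho_{h_s}$ and $h_s<h$.

We conclude that, for all large $h$, at most $d$ poles of type $\ell$ of $\rho_h$ are not poles of any of $\rho_1,\ldots,\rho_{h-1}$. Hence $\rho_h$ has $O(h)$ poles of type $\ell$. This contradicts Lemma~\ref{lem:poles}(c).
\end{proof}

\section{Growth and proof of Theorem~\ref{main2}}\label{Sec:4}

In this section $q$ is a transcendental number with $0<|q|<1$. Lemmas~\ref{lem:transfer}, \ref{lem:local} and~\ref{lem:poles}(a) are statements over $\Q(q)$, so they hold for this value of $q$.

Let $T(r,f)$ be the Nevanlinna characteristic of a meromorphic function $f$ on $\C$; see~\cite{Ha} for its basic properties. The function has finite order if $T(r,f)=O(r^c)$ for some $c$. Such functions form a field $\mathcal F$. Let $n(r,f)$ be the number of poles of $f$ in $|t|\leq r$, counted with multiplicity. It grows at most polynomially when $f\in\mathcal F$. The next lemma is a standard growth argument.

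\begin{lem}\label{lem:order}
Let $f$ be meromorphic on $\C$. If $f(t),f(qt),\ldots,f(q^st)$ are algebraically dependent over $\mathcal F$, then $f\in\mathcal F$.
\end{lem}

\begin{proof}
Some $f(q^it)$ is algebraic over the field generated by $\mathcal F$ and the $f(q^jt)$ with $i<j\leq s$. Replacing $t$ by $q^{-i}t$, we may take $i=0$. Then $f$ is a root of a monic polynomial whose coefficients $a_k$ satisfy $T(r,a_k)=O\bigl(T(|q|r,f)+r^c\bigr)$ for some $c>0$. Since $T(r,f)\leq\sum_kT(r,a_k)+O(1)$, there is a constant $A$ with
$$
T(r,f)\leq A\,T(|q|r,f)+Ar^c
$$
for all large $r$. Iterating this inequality $O(\log r)$ times gives a polynomial bound.
\end{proof}

The function $\exp_q(t)=\prod_{k\geq0}(1-(1-q)q^kt)^{-1}$ lies in $\mathcal F$. By Lemma~\ref{lem:order}, so does every product $\prod_{k\geq0}f(q^kt)$ with $f\in\mathcal F$ and $f(0)=1$. This covers~\eqref{eq:DLP} and Theorem~\ref{main3}. The continued fractions for $(\lma,\rmi,\exc,\inv)$ are J-fractions whose coefficients $b_h$ and $\lambda_h$ are $O(|q|^h)$. Such a fraction is a quotient of entire functions bounded by $\prod_h(1+|b_ht|+|\lambda_ht^2|)$, so it also lies in $\mathcal F$.

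\begin{lem}\label{lem:mero}
We have $G=f/g$, where $f$ and $g$ are entire functions of $(u,t)\in\C^2$ whose common zeros form a discrete set, and $g(0,0)=1$. For every $h\geq1$, the function $g(u,0)$ has a zero of multiplicity at least $\sqrt{h!}$ at $u=q^{-2h}$.
\end{lem}

\begin{proof}
Let $J$ act on $\ell^1(\bigsqcup_h\S_h)$. By~\eqref{eq:J}, $\|J\pi\|=O\bigl((|u|+|t|)|q|^h\bigr)$ for $\pi\in\S_h$. Let $\Pi$ be the projection onto the heights below $h_0$, which has finite rank. On a given ball in $\C^2$ centered at the origin, $\|J(1-\Pi)\|<1/2$ once $h_0$ is large. Then
$$
1-J=\bigl(1-J(1-\Pi)\bigr)(1-A\Pi),\qquad A:=\bigl(1-J(1-\Pi)\bigr)^{-1}J.
$$
So inverting $1-J$ reduces to inverting the finite matrix $1-\Pi A\Pi$, whose determinant is holomorphic and equals $1$ at the origin. By Lemma~\ref{lem:transfer}, $G$ is meromorphic on $\C^2$ and holomorphic at the origin.

Every meromorphic function on $\C^2$ is a quotient $f/g$ of entire functions whose germs are everywhere coprime (see~\cite{GR}). Their common zeros are isolated, and we may normalize $g(0,0)=1$.

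Let $d$ be the order of vanishing of $g$ at $(q^{-2h},0)$. Then $\iota_{2h}(f)$ and $\iota_{2h}(g)$ lie in $\C[w][[t]]$, and $\iota_{2h}(g)=t^d(g_d(w)+O(t))$ for a nonzero polynomial $g_d$ of degree at most $d$. Hence all coefficients of $\iota_{2h}(G)$ lie in $\C[w,1/g_d]$. By Lemma~\ref{lem:local}, the coefficient of $t^{h-1}$ is $\kappa_h\rho_h$ plus a polynomial. So $g_d$ vanishes at every pole of $\rho_h$, and $d\geq\sqrt{h!}$ by Lemma~\ref{lem:poles}(a).
\end{proof}

It remains to pass from the line $t=0$ to the lines $u=\a t$. We use a maximum principle argument in the spirit of Sibony and Wong~\cite{SiW}. The potential theory can be found in~\cite{Ra}.

\begin{proof}[{\bf Proof of Theorem~\ref{main2}}]
By Lemma~\ref{lem:mero}, $\cC=f(\a t,t)/g(\a t,t)$ is meromorphic in $t$ for every $\a$. For $\zeta\in\C^2$ put
$$
\mathcal N(\zeta):=\frac1{2\pi}\int_0^{2\pi}\log|g(e^{i\varphi}\zeta)|\,d\varphi=\sum_{z:\,g(z\zeta)=0}\log^+\frac1{|z|}.
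$$
The equality is Jensen's formula, with zeros counted by multiplicity. The first expression shows that $\mathcal N$ is plurisubharmonic. The second shows that $\mathcal N$ is continuous and that $\mathcal N(z\zeta)$ is a nondecreasing function of $|z|$. By Lemma~\ref{lem:mero},
\begin{equation}\label{eq:big}
\mathcal N(e|q|^{-2h},0)\geq\sqrt{h!}\qquad(h\geq1).
\end{equation}

For each integer $l\geq1$, consider the compact set
$$
E_l:=\{\a\in\C:\ |\a|\leq l\text{ and }\mathcal N(r\a,r)\leq lr^l\text{ for all }r\geq1\}.
$$
Suppose that $E_l$ has capacity $c>0$. Let $\Omega$ be the component of its complement in the Riemann sphere that contains $\infty$, and let $\Gamma$ be the Green function of $\Omega$ with pole at $\infty$. Locally on $\Omega$ we have $e^{-\Gamma}=|\psi|$ with $\psi$ holomorphic, and near $\infty$ we may take $\psi(\a)\sim c/\a$. So for fixed $r\geq1$, the function
$$
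\a\longmapsto\mathcal N\bigl(re^{-\Gamma(\a)}\a,\;re^{-\Gamma(\a)}\bigr)
$$
is subharmonic on $\Omega$, with value $\mathcal N(cr,0)$ at $\infty$. Since $\Gamma\geq0$ and $\partial\Omega\subseteq E_l$, its upper limit at each boundary point is at most $lr^l$. The maximum principle gives $\mathcal N(cr,0)\leq lr^l$ for all $r\geq1$, which contradicts~\eqref{eq:big}.

Thus $\bigcup_lE_l$ has capacity zero. Add to it the countably many $\a$ for which the line $u=\a t$ contains a common zero of $f$ and $g$. For every other $\a$, the poles of $\cC$ are exactly the zeros of $g(\a t,t)$, and $\mathcal N(r\a,r)$ is not polynomially bounded. So $n(r,\cC)$ is not polynomially bounded, and $\cC\notin\mathcal F$.

To treat $\cE$, put $\phi(y):=\prod_{i\geq1}(1-q^iy)/(1-q^i)$. Then $1/[n]_q!=(1-q)^n\phi(q^n)$. Both $\phi=\sum_ka_ky^k$ and $1/\phi=\sum_kb_ky^k$ are holomorphic for $|y|<1/|q|$, so their coefficients are absolutely summable. Hence
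$$
\cE(t)=\sum_{k\geq0}a_k\,\cC\bigl((1-q)q^kt\bigr)\quad\text{and}\quad\cC(t)=\sum_{k\geq0}b_k\,\cE\Bigl(\frac{q^kt}{1-q}\Bigr).
$$
The first identity shows that $\cE$ is meromorphic on $\C$. The second gives
$$
n(r,\cC)\leq\sum_{k\geq0}n\Bigl(\frac{|q|^kr}{|1-q|},\,\cE\Bigr),
$$
and this sum has $O(\log r)$ nonzero terms. Therefore $\cE\notin\mathcal F$ for the same values of $\a$. The statement about equations now follows from Lemma~\ref{lem:order}.
\end{proof}

\section{A Stirling extension of the Shareshian--Wachs formula}\label{Sec:5}

When cycles are not counted, the state in Section~\ref{Sec:2.1} can be replaced by its height. We relabel the steps accordingly.
\begin{itemize}
\item An excedance (type (2) or (4)) leads from height $h$ to a height $h'\in\{h,h+1\}$. Its label $e\in\{0,\ldots,h'-1\}$ is the number of larger letters to its left.
\item A non-excedance (type (1), (3) or (5)) leads from height $h$ to a height $h'\in\{h,h-1\}$. Its label $c\in\{0,\ldots,h'\}$ is the number of smaller letters to its right.
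\end{itemize}
The right-to-left minima are the non-excedances with $c=0$.

Descents can be read from consecutive steps. An excedance followed by a non-excedance is always a descent, and a non-excedance followed by an excedance never is. Two consecutive excedances increase exactly when their labels weakly decrease. Two consecutive non-excedances increase exactly when their labels weakly increase. So an increasing factor of $\sigma$ consists of non-excedances with weakly increasing labels, followed by excedances with weakly decreasing labels.

\begin{lem}\label{lem:run}
Give weight $y$ to each letter, with an extra factor $x$ for an excedance and $\b$ for a right-to-left minimum. Let $W(h,h')$ be the total weight of the possibly empty increasing factors that lead from height $h$ to height $h'$. Then
$$
\sum_{h\geq0}(b-1)^hW(h,h')=\frac{(\tilde b-1)^{h'}}{1-\b yb},\qquad\text{where}\quad\frac1{\tilde b}=\frac{1-xy}{1-y}\Bigl(\frac1b-y\Bigr).
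$$
\end{lem}

\begin{proof}
For $k$ increasing non-excedances from height $h$ to height $h'$, there are $\binom k{h-h'}$ choices of heights. The only condition on the labels is $0\leq c_1\leq\cdots\leq c_k\leq h'$. Since $\sum_h(b-1)^h\binom k{h-h'}=(b-1)^{h'}b^k$, this part of the factor turns the sequence $((b-1)^h)_{h\geq0}$ into
$$
\Bigl(\frac{s^{h'}}{1-\b yb}\Bigr)_{h'\geq0},\qquad s:=\frac{b-1}{1-yb}.
$$

Now take $k\geq1$ increasing excedances from height $h$ to height $h'=h+d$. Their labels are constrained only by the height after the first step, which is $h$ or $h+1$. So the number of choices is
$$
\binom{h+k-1}k\binom{k-1}d+\binom{h+k}k\binom{k-1}{d-1}=\binom{h+d}h\binom{h+k-1}{k-d}.
$$
Summing over $k\geq0$ gives the weight $\binom{h'}h(xy)^{h'-h}(1-xy)^{-h'}$. Hence this part of the factor turns $(s^h)_{h\geq0}$ into $(\tilde s^{\,h'})_{h'\geq0}$, where $\tilde s=(s+xy)/(1-xy)$. Finally, $1+\tilde s=(1+s)/(1-xy)=\tilde b$.
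\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{main3}}]
We work in $\Q[x,\b][[q,t]]$. For $\sigma\in\S_n$,
$$
\frac{q^{\maj(\sigma)}}{(1-q)^n[n]_q!}=\sum q^{f_1+\cdots+f_n},
$$
summed over the integer sequences $f_1\geq\cdots\geq f_n\geq0$ that decrease strictly at the descents of $\sigma$. So the left side of the theorem is the limit, as $M\to\infty$, of the total weight of permutations cut into possibly empty increasing factors $\sigma^{(M)}\cdots\sigma^{(1)}\sigma^{(0)}$. Here each letter of $\sigma^{(k)}$ has weight $y_k:=(1-q)q^kt$.

The walk starts at height $0$, which corresponds to $b=1$ in Lemma~\ref{lem:run}. Apply the lemma $M+1$ times and read off height $0$. The total weight is $\prod_{k=0}^M(1-\b y_kb_k)^{-1}$, where
\begin{equation}\label{eq:b}
b_M=1,\qquad\frac1{b_{k-1}}=\frac{1-xy_k}{1-y_k}\Bigl(\frac1{b_k}-y_k\Bigr).
\end{equation}

Put $y:=(1-q)t$ and $R:=\exp_q(t)/\exp_q(xqt)$. From $\exp_q(qt)=(1-y)\exp_q(t)$ we obtain
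$$
\frac1{B(t)}-y=(1-y)\,\frac{1-xqR}{1-xq}\quad\text{and}\quad\frac1{B(t/q)}=(1-xy)\,\frac{1-xqR}{1-xq}.
$$
Thus the series $B(q^kt)$ satisfy the recurrence in~\eqref{eq:b}. As $B(q^Mt)\equiv1\pmod{q^M}$, we have $b_k\equiv B(q^kt)\pmod{q^M}$ for all $k\leq M$. Letting $M\to\infty$ completes the proof.
\end{proof}

\section{Concluding remarks}

The contrast between Theorems~\ref{main2} and~\ref{main3} can be seen in the walks of Section~\ref{Sec:2.1}. For the statistics of Theorem~\ref{main3}, it is enough to know how many arcs are open. For cycles and inversions one must also know how the arcs are connected, and by Lemma~\ref{lem:poles} every irreducible representation of $\S_h$ then contributes poles.

Theorem~\ref{main2} concerns almost all $\a$, and some exceptions do occur: $C_n(1,q)=[n]_q!$ and $C_n(-1,q)=(-1)^n[n]_{-q}!$. Our method expands around $\a=\infty$ and does not decide any individual value. It remains open whether $C_n(2,q)$ is $q$-holonomic, and whether the inversion enumerator of $n$-cycles is. The theorems also give no lower bound on the time needed to compute $C_n(\a,q)$.

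We have not treated the triples in~\eqref{eq:list} that pair $\ai$ with $\cyc$ or $\exc$. It would be interesting to know whether their generating functions have finite order.

\end{document}
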